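# Geometric MCMC at Small Noise: The Optimal Weight of the Fisher Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ∞-mMALA and ∞-mHMC algorithms of Beskos, Girolami, Lan, Farrell and Stuart are preconditioned with the prior precision plus the Fisher information. We ask what weight the Fisher information should receive when the noise level σ is small, so that the posterior concentrates near a curved manifold. The optimal weight is of order σ rather than one. With this weight, ∞-mHMC mixes from a warm start in $O(\sigma^{-1/2})$ leapfrog steps, on the Hilbert space and without any convexity assumption. Although the algorithm uses no second derivatives, its trajectories converge to constrained Hamiltonian motion on the manifold. We prove matching lower bounds for all tunings whose acceptance rate stays above one half: no modification of the prior precision of bounded rank achieves a better order, and no other order of weight attains it. In particular, the standard weight one needs at least order $\sigma^{-2}$ iterations, whatever the trajectory length.

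## 1. Introduction

Let $X$ be an infinite-dimensional separable Hilbert space with prior $\mu_0=\mathcal N(0,\mathcal C)$, where $\mathcal C$ is injective and trace-class. A forward map $G:X\to\mathbb R^m$ is observed under Gaussian noise of covariance $\sigma^2\mathrm{Id}$. For fixed data $y$, the posterior $\mu=\mu_\sigma$ is given by

$$\frac{d\mu}{d\mu_0}(u)=\frac{e^{-\Phi(u)}}{Z_\sigma},\qquad \Phi(u)=\frac{|r(u)|^2}{2\sigma^2},\qquad r(u)=G(u)-y .$$

As $\sigma\to0$, its mass gathers in a ridge of width σ around the data manifold $M=G^{-1}(y)$.

The algorithms ∞-mMALA and ∞-mHMC of [1], which build on [2, 3], adapt to the posterior through the Fisher information $F=\sigma^{-2}J^*J$, where $J=DG$. They are explicit because they drop the Christoffel symbols. The price, noted in [1], is that their dynamics do not preserve μ, so long trajectories need not be accepted. Given this, it is not clear that the Fisher metric is the right metric for them. We therefore study the preconditioners

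$$K_\theta(u)^{-1}=\mathcal C^{-1}+\theta F(u),\qquad 0\le\theta\le1. \tag{1.1}$$

The choice $\theta=0$ gives the non-geometric methods, and $\theta=1$ is the choice of [1]. The target is μ for every θ.

We prove three results. First, when $\theta\asymp\sigma$, leapfrog trajectories with steps of order $\sigma^{1/2}$ follow the constrained dynamics on $M$, with a bounded and explicit energy error. Second, the resulting chain mixes in $O(\sigma^{-1/2})$ leapfrog steps. Third, this order is optimal among all bounded-rank modifications of the prior precision, provided that the acceptance rate stays above one half. Under the same proviso, both endpoints of (1.1) are polynomially slower.

Earlier rigorous work on Metropolis algorithms for ridges mainly concerns flat manifolds. A diffusion limit for the random walk is proved in [4], and noise-robust acceptance rates and jump distances for Hessian-based proposals are proved in [5]. Both papers leave curved manifolds open. On a curved ridge, Au, Graham and Thiery [6] observe numerically that Fisher-metric samplers need steps of order σ. They propose a constrained sampler, using nonlinear solves and second derivatives, whose observed efficiency does not depend on σ. The Langevin diffusion near a finite-dimensional manifold of minimisers is studied in [7], and the dimension scaling of projection-based proposals in [8]. We know of no earlier small-noise mixing bound for the algorithms of [1].

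Several ingredients have precedents. Mass matrices of the form (1.1) with a tunable weight appear in Plecháč and Rousset [10], following Bennett [9]. There the exact Hamiltonian dynamics are integrated implicitly, and the stiff scaling corresponds to $\theta\asymp1$. The Hug integrator [11, 12] follows level sets by explicit reflections with second-order error, which also suggests steps of order $\sigma^{1/2}$. That strong restoring forces produce constrained motion goes back to [13]. Our passage from local positivity to mixing is a weak Poincaré argument in the spirit of [14, 15].

Section 2 reviews the algorithms. Section 3 states the results, and Section 4 verifies their hypotheses for a groundwater problem. Section 5 discusses their scope. The longer proofs are in the Appendix.

## 2. Geometric MCMC on Hilbert Spaces

Let $K(u)^{-1}=\mathcal C^{-1}+B(u)$, where $B(u)$ is a bounded positive semi-definite operator of finite rank, measurable in $u$. Put

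$$g(u)=K(u)\{B(u)u-D\Phi(u)\}\in\mathrm{Im}\,\mathcal C .$$

For $0<\varepsilon\le\pi/2$, the leapfrog map Ψ consists of a kick $v\mapsto v+\eta g(u)$, the rotation

$$\mathcal R_\varepsilon(u,v)=(u\cos\varepsilon+v\sin\varepsilon,\,-u\sin\varepsilon+v\cos\varepsilon),$$

and a second kick. We allow both conventions of [1, §3.3], namely $\eta=\varepsilon/2$ and $\eta=\tan(\varepsilon/2)$. The iterates $(u_I,v_I)=\Psi^I(u_0,v_0)$ satisfy

$$(u_I,v_I)=\mathcal R_{I\varepsilon}(u_0,v_0)+\sum_{k=0}^{I}\eta_k\,\mathcal R_{(I-k)\varepsilon}\big(0,g(u_k)\big), \tag{2.1}$$

where $\eta_0=\eta_I=\eta$ and $\eta_k=2\eta$ otherwise.

Let $S(du,dv)=\mu(du)\,\mathcal N(0,K(u))(dv)$ and $S^{(I)}=S\circ\Psi^{-I}$. By [1, §3.3], whose calculation applies to either η, these measures are equivalent to $\mu_0\otimes\mu_0$, and the energy error is

$$\Delta H=\log\frac{dS^{(I)}}{dS}(u_I,v_I). \tag{2.2}$$

> **Algorithm 2.1** (one step of ∞-mHMC).
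> 1. Given $u_0$, draw $v_0\sim\mathcal N(0,K(u_0))$. Independently, draw $I$ uniformly from $\{1,\dots,L\}$.
> 2. Move to $u_I$ with probability $1\wedge e^{-\Delta H}$. Otherwise remain at $u_0$.

The number of steps is random, as in the experiments of [1]. The case $L=1$, $\eta=\tan(\varepsilon/2)$ is ∞-mMALA. Write $P_I$ for the kernel with $I$ fixed, and $P=L^{-1}\sum_{I\le L}P_I$. These kernels are μ-reversible, since $\Psi^I$ followed by a velocity flip is an involution [16]. The stationary acceptance rates are

$$a_I=\mathbb E_S[1\wedge e^{-\Delta H}],\qquad \bar a=L^{-1}\textstyle\sum_{I\le L}a_I .$$

Fix any $b\ge3$ and $0<\delta\le1/10$, and define

$$t_{\rm mix}=\min\{n:\|\nu P^n-\mu\|_{\rm TV}\le\delta\ \text{ for all probability measures }\nu\le b\mu\}.$$

The *cost* is $t_{\rm mix}(L+1)/2$, the expected number of leapfrog steps.

For the family (1.1) with $\theta>0$, set

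$$\Gamma=J\mathcal CJ^*,\qquad s=\sigma/\sqrt\theta,\qquad x=r(u)/\sigma,\qquad p=J(u)v/s .$$

Since $K_\theta J^*=s^2\mathcal CJ^*(s^2+\Gamma)^{-1}$, we have

$$g(u)=\mathcal CJ^*(s^2+\Gamma)^{-1}(Ju-r/\theta). \tag{2.3}$$

Each leapfrog step thus needs one evaluation of $G$ and $J$. The formula of [1] for the energy error becomes

$$\Delta H=\tfrac12\Big[|x|^2+|p|^2-\log\det(s^2+\Gamma)-\eta^2\langle g,\mathcal C^{-1}g\rangle\Big]_0^I+\sum_{k=0}^I\eta_k\langle\mathcal C^{-1}g(u_k),v_k\rangle, \tag{2.4}$$

in which $\langle\mathcal C^{-1}g,v\rangle=s\,\langle(s^2+\Gamma)^{-1}(Ju-r/\theta),p\rangle$.

## 3. Weighting the Fisher Metric

The following assumption is in force throughout.

**Assumption 3.1.**

(i) $G$ is $C^4$, and its derivatives up to order four are bounded on bounded sets.

(ii) $M$ is non-empty and connected, and $J(u)$ is onto for each $u\in M$.

(iii) The family $\{\mu_\sigma:0<\sigma\le1\}$ is tight.

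The lower bounds also require curvature. Fix an integer $D_0\ge m$.

**Assumption 3.2.** At each $u\in M$, at least one of the Hessians $D^2G_k(u)$ has rank greater than $2D_0$.

We write $q(u,v)=D^2G(u)(v,v)$. Near $M$ the matrix Γ is invertible, and we put $N=\mathcal CJ^*\Gamma^{-1}$.

### 3.1. Motion Near the Data Manifold

We begin informally. The leapfrog map discretises $\ddot u=-u+g(u)$. For small $s$, formula (2.3) gives

$$\ddot r=J\ddot u+q(u,\dot u)\approx-\,r/\theta+q(u,\dot u).$$

The residual is thus an oscillator of frequency $\theta^{-1/2}$, forced by the curvature. Stability requires $\varepsilon\lesssim\theta^{1/2}$, which favours a large weight. The forcing displaces the residual by about $\theta q$, which fits inside the ridge only if $\theta\lesssim\sigma$. This suggests the scaling

$$\theta=\kappa\sigma,\qquad\varepsilon=\ell\sqrt\theta,\qquad\text{with }\kappa>0,\ 0<\ell<2\text{ fixed}. \tag{3.1}$$

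To state the limit, write $\ell=2\sin(\phi/2)$ with $0<\phi<\pi$, and set

$$\omega=\cos(\phi/2),\qquad A=\begin{pmatrix}\cos\phi&\omega^{-1}\sin\phi\\-\omega\sin\phi&\cos\phi\end{pmatrix},\qquad \xi=x-\kappa q(u,v),\qquad\zeta=(\xi,p).$$

The power $A^I$ is obtained by replacing φ with $I\phi$, keeping ω fixed. The matrix $A$ mixes the two components of ζ, while $m\times m$ matrices act on each component separately.

**Theorem 3.3.** Assume (3.1). Let $\bar u:[0,T]\to M$ solve

$$\ddot u=-u+N(u)\{J(u)u-q(u,\dot u)\}. \tag{3.2}$$

Let $W(t)\in\mathbb R^{m\times m}$ solve $\dot W=\Omega(\bar u,\dot{\bar u})W$, $W(0)=\mathrm{Id}$, where $\Omega(u,v)\xi=D^2G(u)(v,N(u)\xi)$. Suppose that, as $\sigma\to0$, $(u_0,v_0)\to(\bar u(0),\dot{\bar u}(0))$ with $x_0,p_0$ bounded. Then, uniformly in $t=I\varepsilon\le T$,

$$(u_I,v_I)=(\bar u(t),\dot{\bar u}(t))+o(1),\qquad\zeta_I=A^IW(t)\zeta_0+o(1),$$

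$$\Delta H=\tfrac12\big[|x|^2+|p|^2\big]_0^I-\log\det W(t)+o(1).$$

*Proof.* See Appendix B. ∎

Equation (3.2) is the Hamiltonian motion of the prior constrained to $M$, and $W$ is parallel transport in the normal bundle. The curvature term $Nq$ is never computed by the algorithm. It is supplied by the mean displacement of the residual.

### 3.2. Mixing

**Theorem 3.4.** Assume (3.1) and fix $T>0$.

(i) There are $C,\sigma_0>0$ such that, for all $\sigma\le\sigma_0$ and $1\le L\le T/\varepsilon$,
$$t_{\rm mix}\le C\,(L\varepsilon)^{-2}.$$
In particular, the cost is $O(\sigma^{-1/2})$ for $L=\lfloor T/\varepsilon\rfloor$, and $O(\sigma^{-1})$ for ∞-mMALA.

(ii) For any $a<1$, the constants $\kappa,\ell,T$ can be chosen so that $\bar a\ge a$ for all small σ and all $L\le T/\varepsilon$.

*Proof.* See Appendix C. ∎

### 3.3. Lower Bounds

A lower bound must cover unstable step sizes and arbitrarily long trajectories. The next lemma reduces all of them to short trajectories.

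**Lemma 3.5.** For every $K$, ε and $1\le j\le L$,

$$1-a_j\le\frac{2L}{L-j+1}\,(1-\bar a).$$

*Proof.* By (2.2), $a_I$ is the total mass of $S\wedge S^{(I)}$. Hence $d_I:=1-a_I=\|S-S^{(I)}\|_{\rm TV}$. Since Ψ is a bijection,
$$d_j=\|S^{(I-j)}-S^{(I)}\|_{\rm TV}\le d_{I-j}+d_I .$$
Sum over $j\le I\le L$, using $d_0=0$. ∎

**Theorem 3.6.** Let Assumption 3.2 hold. Let $\sigma\to0$ along a sequence, with $B,\varepsilon,L$ depending arbitrarily on σ, subject to $\operatorname{rank}B(u)\le D_0$ and $\liminf\bar a>1/2$. Then the following hold for some $c>0$ and all small σ.

(i) $\varepsilon=O(\sigma^{1/2})$, and the cost is at least $c\,\sigma^{-1/2}$. If $L=1$, it is at least $c\,\sigma^{-1}$.

(ii) If $K=K_\theta$, then $\varepsilon=O((\theta+\sigma^2)^{1/2})$, and the cost is at least $c\,(\theta+\sigma^2)^{-1/2}$. If $L=1$, it is at least $c\,(\theta+\sigma^2)^{-1}$.

(iii) If $K=K_\theta$ and $\theta/\sigma\to\infty$, then $L\varepsilon=O(\sigma/\sqrt\theta)$ and $t_{\rm mix}\ge c\,\theta/\sigma^2$.

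*Proof.* See Appendix D. ∎

**Corollary 3.7.** Among the tunings of Theorem 3.6, the optimal cost has order $\sigma^{-1/2}$ for ∞-mHMC and $\sigma^{-1}$ for ∞-mMALA. Within the family (1.1), these orders are attained at $\theta=\kappa\sigma$, and attaining them requires $\theta\asymp\sigma$.

*Proof.* Combine Theorems 3.4 and 3.6, applying parts (ii) and (iii) of the latter along subsequences on which $\theta/\sigma$ tends to $0$ or $\infty$. ∎

The costs compare as follows.

| Algorithm | $\theta=0$ | $\theta=\kappa\sigma$ | $\theta=1$ |
|---|---|---|---|
| ∞-mMALA | $\gtrsim\sigma^{-2}$ | $\asymp\sigma^{-1}$ | $\gtrsim\sigma^{-2}$ |
| ∞-mHMC | $\gtrsim\sigma^{-1}$ | $\asymp\sigma^{-1/2}$ | $\gtrsim\sigma^{-2}$ |

**Remark 3.8.** The cost exponent of ∞-mHMC is discontinuous at the optimum. As soon as $\theta/\sigma\to\infty$, however slowly, the cost exceeds order $\sigma^{-1}$.

**Remark 3.9.** Part (i) covers the split methods of [1] and every low-rank Hessian approximation of rank at most $D_0$. The acceptance condition includes the range of 60–70% used for tuning in [1]. When $L=1$, Lemma 3.5 is not needed and $\liminf\bar a>0$ suffices.

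## 4. Groundwater Flow

Consider $-(e^uh')'=0$ on $(0,1)$, with $h(0)=0$ and unit flux at $1$. Observing the head $h$ at $0<t_1<\dots<t_m\le1$ gives

$$G_k(u)=\int_0^{t_k}e^{-u(t)}\,dt .$$

Take $X=H^1(0,1)$ and $0<y_1<\dots<y_m$. Let the Cameron–Martin space of the prior contain $C_c^\infty(0,1)$. An example is the prior with $L^2$-covariance $(1-\Delta)^{-2}$ and Neumann conditions. We check that both assumptions hold, for every $D_0$.

Assumption 3.1(i) follows from the embedding $X\subset C[0,1]$. The form $D^2G_1(u)(v,v)=\int_0^{t_1}e^{-u}v^2$ has infinite rank, which gives Assumption 3.2. The set $M$ is the image under $-\log$ of a non-empty convex set of positive functions, so it is connected.

Choose non-zero $e_k\ge0$ in $C_c^\infty(t_{k-1},t_k)$, where $t_0=0$. Under the prior, write $u=z+\sum\alpha_ke_k$, with α a non-degenerate Gaussian vector independent of $z$. The increment $G_k-G_{k-1}$, with $G_0=0$, depends on α only through $\alpha_k$ and is strictly decreasing in it. Thus $\alpha\mapsto G(u)$ is injective, with Jacobian at least $ce^{-C|z|-C|\alpha|}$ in absolute value. In particular, $J$ is onto.

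Changing variables from α to $r$ gives, for measurable $E$,

$$\int_Ee^{-\Phi}d\mu_0\le C\sigma^m\,\mathbb E_z\sup_{\alpha:\,u\in E}e^{-c|\alpha|^2+C|\alpha|+C|z|}.$$

Take $E$ to be the complement of $\{z\in\mathcal K,\ |\alpha|\le R\}$. By Fernique's theorem, the expectation is arbitrarily small for suitable compact $\mathcal K$ and large $R$. Appendix A shows, without using tightness, that $Z_\sigma\ge c\sigma^m$. This proves Assumption 3.1(iii).

## 5. Conclusion and Discussion

For a linear forward map, weight one makes $K$ the posterior covariance. On a curved ridge, the same weight weakens the restoring force so much that trajectories leave the ridge almost at once. A weight of order σ retains just enough force to bend them along $M$. Changing this one scalar reduces the cost of ∞-mHMC from at least order $\sigma^{-2}$ to order $\sigma^{-1/2}$.

The results have limits. The mixing bound assumes a warm start and fixed $m$ and $y$. Its constant comes from a compactness argument and is not explicit. The lower bounds do not cover low acceptance rates, which can be advantageous for random walks on ridges [4], or a deterministic number of leapfrog steps. Nor do they cover methods that project onto a manifold, such as that of [6].

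Two questions remain. One is whether Theorem 3.3 yields a practical rule for choosing κ and ℓ. The other is whether a weight that varies along the trajectory can improve the exponent $1/2$.

# Appendix: Proofs

Constants $c,C>0$ may change from line to line. They never depend on σ, $L$ or $I$.

## Appendix A. The Posterior Near $M$

Fix $u_*\in M$. Put $Z=\ker J(u_*)$, and let $\Pi=\mathrm{Id}-N(u_*)J(u_*)$, a projection onto $Z$. Since $\Pi\mathcal CJ(u_*)^*=0$, the variables $J(u_*)u$ and $z=\Pi u$ are independent under $\mu_0$. The law γ of $z$ is Gaussian with covariance $\mathcal C_Z=\Pi\mathcal C$. This operator vanishes on $Z^\perp$ and is injective on $Z$, so γ has full support in $Z$.

By the inverse function theorem, $u\mapsto(r(u),\Pi u)$ maps a bounded neighbourhood $U_*$ of $u_*$ diffeomorphically onto a product of balls. We take $U_*$ so small that $(J(u),\Pi)^{-1}$ and $\Gamma(u)^{-1}$ are bounded on it, and call it a *chart*. We identify $u\in U_*$ with $(x,z)$, and a velocity $v$ at $u$ with $(p,w)$, where $w=\Pi v$.

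**Lemma A.1.**

(a) On a chart, $\mu(du)\asymp e^{-|x|^2/2}dx\,\gamma(dz)$, uniformly for small σ.

(b) For each $\alpha>0$ there are a compact $\mathcal K\subset M$ and $R>0$ such that every open $U\supset\mathcal K$ satisfies $\mu(U\cap\{|x|<R\})\ge1-\alpha$ for small σ.

(c) If $v\sim\mathcal N(0,K_\theta(u))$, then $\mathbb E|v|^2\le\operatorname{tr}\mathcal C$ and $\mathbb E|p|^2\le m$. For $u$ in a chart and $s\le1$, the law of $(p,w)$ is at least $c\,dp\,\gamma(dw)$ on any given bounded set.

*Proof.* Change variables from $J(u_*)u$ to $x$ at fixed $z$. On a chart this gives
$$e^{-\Phi}\mu_0(du)\asymp\sigma^me^{-|x|^2/2}dx\,\gamma(dz),$$
so $Z_\sigma\ge c\sigma^m$.

For $\alpha<1$, take a compact $\mathcal K_0$ of posterior mass at least $1-\alpha/2$ for all σ, and put $\mathcal K=\mathcal K_0\cap M$. If $U\supset\mathcal K$ is open, then $|r|\ge c$ on $\mathcal K_0\setminus U$. Hence $\mu(\mathcal K_0\setminus U)\le C\sigma^{-m}e^{-c/\sigma^2}\to0$. Taking for $U$ a finite union of charts gives $Z_\sigma\le C\sigma^m$, which proves (a). The Gaussian tail in $x$ on those charts then proves (b).

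For (c), note that $K_\theta\preceq\mathcal C$ and that $p$ has covariance $\Gamma(s^2+\Gamma)^{-1}$. The density of $v$ with respect to $\mu_0$ is $s^{-m}\det(s^2+\Gamma)^{1/2}e^{-|p|^2/2}$. Changing variables from $J(u_*)v$ to $p$ at fixed $w$ cancels the factor $s^{-m}$. ∎

## Appendix B. Proof of Theorem 3.3

**Removing the singularity.** Under (3.1),
$$s=\varepsilon/(\kappa\ell),\qquad \varepsilon s/\sigma=\ell,\qquad \varepsilon^2/\sigma=\kappa\ell^2 .$$
We treat $u,v,x,p$ as independent variables, and set $g=\mathcal CJ^*(s^2+\Gamma)^{-1}(Ju-x/\kappa)$. A kick fixes $u$ and $x$, and acts by

$$v\mapsto v+\eta g,\qquad p\mapsto p+\kappa\ell\,\frac\eta\varepsilon\,Jg=p+\frac\ell2(\kappa Ju-x)+O(\varepsilon^2). \tag{B.1}$$

Along a rotation, the second derivative of $r$ is $\psi(u,v)=q(u,v)-J(u)u$. By Taylor's formula, the rotation therefore acts by $(u,v)\mapsto\mathcal R_\varepsilon(u,v)$ and

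$$x\mapsto x+\ell p+\kappa\ell^2\int_0^1(1-t)\,\psi(\mathcal R_{t\varepsilon}(u,v))\,dt,\qquad p\mapsto p+\kappa\ell\int_0^1\psi(\mathcal R_{t\varepsilon}(u,v))\,dt. \tag{B.2}$$

These formulas reproduce the leapfrog map whenever $x=r/\sigma$ and $p=Jv/s$. In the variable $Y=(u,v,\zeta)$, they define a map that is jointly $C^2$ in $(Y,\varepsilon)$, including at $\varepsilon=0$.

At $\varepsilon=0$, the composition fixes $(u,v)$ and sends $(\xi,p)$ to
$$\xi'=\xi+\ell p-\tfrac{\ell^2}2\xi,\qquad p'=p-\tfrac\ell2(\xi+\xi').$$
This is $A\zeta$. Consequently

$$Y_{k+1}=\Lambda Y_k+\varepsilon V(Y_k,\varepsilon),\qquad\Lambda(u,v,\zeta)=(u,v,A\zeta), \tag{B.3}$$

where, for small ε, $V$ is bounded in $C^1$ wherever $Y$ and $\Gamma^{-1}$ are bounded.

**Lemma B.1.** Each compact $\mathcal K\subset M$ has a neighbourhood $U$ with the following property. For every $R$ there are $\tau_0,C>0$ such that, if $u_0\in U$, $|v_0|+|\zeta_0|\le R$ and $k\varepsilon\le\tau_0$, then

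$$|Y_k-\Lambda^kY_0|+\|D_{Y_0}Y_k-\Lambda^k\|\le Ck\varepsilon .$$

*Proof.* Choose $U$ bounded, and such that $\Gamma^{-1}$ is bounded within a fixed distance of $U$. The powers of Λ are bounded, and
$$Y_k=\Lambda^kY_0+\varepsilon\sum_{i<k}\Lambda^{k-1-i}V(Y_i,\varepsilon).$$
The first estimate follows by induction when $\tau_0$ is small. The second follows by differentiating this identity and applying Gronwall's inequality. ∎

**The first-order term.** By (B.1) and (B.2), $V(Y,0)$ is affine in ζ. Its $u$-component is $v$, and its $v$-component is
$$-u+N(Ju-q)-\tfrac1{2\kappa}N(\xi+\xi').$$

For its ζ-component, we track the terms of order ε that depend on ζ. The first kick contributes $-\varepsilon N\xi/(2\kappa)$ to $v$, and hence $-\varepsilon\Omega\xi/\kappa$ to ψ. The contributions to the final values of $x$, $p$ and $\kappa q$ are therefore

$$-\varepsilon\tfrac{\ell^2}2\,\Omega\xi,\qquad-\varepsilon\ell\omega^2\,\Omega\xi,\qquad-\varepsilon\,\Omega(\xi+\xi'),$$

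respectively. Thus the ζ-component of $V(Y,0)$ is a function of $(u,v)$ plus

$$\Omega\begin{pmatrix}2\cos\phi&\ell\\-\ell\omega^2&0\end{pmatrix}\zeta=\Omega\,(A+E\cos\phi)\,\zeta,\qquad E=\operatorname{diag}(1,-1).$$

**Averaging.** Put $\hat Y_k=\Lambda^{-k}Y_k$. Since $A^{-k-1}EA^k=EA^{2k+1}$, equation (B.3) becomes

$$\hat Y_{k+1}=\hat Y_k+\varepsilon\bar V(\hat Y_k)+\varepsilon\sum_{j=\pm1,\pm2}e^{\mathrm ijk\phi}\,V_j(\hat Y_k)+O(\varepsilon^2).$$

Here $\bar V=(v,\,-u+N(Ju-q),\,\Omega\zeta)$, and the complex coefficients $V_j$ are Lipschitz wherever $Y$ and $\Gamma^{-1}$ are bounded.

The curve $\bar Y(t)=(\bar u,\dot{\bar u},W\zeta_0)$ solves $\dot Y=\bar V(Y)$. While $\hat Y_k$ remains in a small fixed tube around it, its increments are $O(\varepsilon)$. Since $e^{\mathrm ij\phi}\ne1$, summation by parts shows that the oscillatory terms contribute $O(\varepsilon)$ in total. Gronwall's inequality then gives
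$$|\hat Y_k-\bar Y(k\varepsilon)|\le C\big(\varepsilon+|Y_0-\bar Y(0)|\big).$$
So the tube is not left before time $T$, and the first two claims follow.

In (2.4), the sum is $O(s)$ and the $\eta^2$ term is $O(\varepsilon^2)$. Finally, along $\bar u$,
$$\tfrac{d}{dt}\log\det W=\operatorname{tr}\Omega=\operatorname{tr}(\dot J\mathcal CJ^*\Gamma^{-1})=\tfrac12\tfrac d{dt}\log\det\Gamma .$$
This gives the formula for $\Delta H$. ∎

## Appendix C. Proof of Theorem 3.4

We use two known facts about a non-degenerate Gaussian measure $\lambda=\mathcal N(0,Q)$ on a separable Hilbert space.

*Change of variables* [17]. Let $\mathcal T=\mathrm{Id}+Qk$ be a diffeomorphism between open sets, with $k$ of class $C^1$. Then, for Borel subsets $E$ of its domain,

$$\lambda(\mathcal TE)=\int_E|\det(\mathrm{Id}+Q\,Dk(z))|\;e^{-\langle k(z),z\rangle-\frac12\langle k(z),Qk(z)\rangle}\,\lambda(dz). \tag{C.1}$$

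The determinant is at most $\exp(\|Dk\|\operatorname{tr}Q)$ in absolute value.

*Reverse hypercontractivity* [18]. If $z,w\sim\lambda$ are independent, $0\le h_1,h_2\le1$ and $0<t\le\pi/2$, then

$$\mathbb E\,[\,h_1(z)\,h_2(z\cos t+w\sin t)\,]\ge\{\lambda(h_1)\lambda(h_2)\}^{1/(1-\cos t)}. \tag{C.2}$$

The first lemma compares the algorithm with a pCN move along $M$, combined with an independent draw across it.

**Lemma C.1.** Fix a chart at $u_*$ and $R>0$. There are a ball $\mathcal B\subset Z$ centred at $z_*=\Pi u_*$ and constants $\tau_0,c>0$ such that the following holds for small σ. Suppose that
$$\tau=I\varepsilon\le\tau_0,\qquad|\sin I\phi|\ge\tfrac12\sin\phi,\qquad|x_0|<R,\qquad z_0\in\mathcal B .$$
Then, for every measurable $f\ge0$,

$$P_If(x_0,z_0)\ge c\int_{|x|<R}\int_{|w|<1}f(x,\,z_0\cos\tau+w\sin\tau)\,\gamma(dw)\,dx .$$

*Proof.* Take $\mathcal B$ so small that $u_0$ lies well inside both the chart and the neighbourhood of $\{u_*\}$ given by Lemma B.1. The initial velocity is $v_0=(J(u_0),\Pi)^{-1}(sp,w)$. Let $\bar v(w)$ be its value at $p=0$, and define

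$$\mathcal S(p,w)=\Big(x_I,\ \frac{z_I-z_0\cos\tau}{\sin\tau}\Big).$$

By (2.1), the second component is
$$w+\mathcal C_Z\sum_{i<I}\eta_i\,\frac{\sin((I-i)\varepsilon)}{\sin\tau}\;\mathcal C^{-1}g(u_i).$$
On any fixed bounded set of $(p,w)$, and for $\tau_0$ small, Lemma B.1 shows that this sum is $O(\tau)$ in $C^1$. The same lemma, together with $x=\xi+\kappa q$ and $s=O(\tau)$, gives

$$x_I=\beta p+\chi(w)+O(\tau)\quad\text{in }C^1,$$
where
$$\beta=\omega^{-1}\sin I\phi,\qquad\chi(w)=x_0\cos I\phi+\kappa(1-\cos I\phi)\,q(u_0,\bar v(w)).$$

Put $\mathcal S_0(p,w)=(\beta p+\chi(w),w)$ and $\mathcal O=\{|x|<R+1,\ |w|<2\}$. Since $|\beta|\ge c$, the map $\mathcal S_0^{-1}$ is bounded in $C^1(\mathcal O)$, independently of $\tau_0$. Hence, on $\mathcal O$,

$$\mathcal T:=\mathcal S\circ\mathcal S_0^{-1}=\mathrm{Id}+Qk,\qquad Q=\mathrm{Id}_m\oplus\mathcal C_Z,\qquad\|k\|_{C^1}\le C\tau .$$

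For small $\tau_0$, the contraction principle shows that $\mathcal T$ is a diffeomorphism from the convex set $\mathcal O$ onto an open set containing $\mathcal O'=\{|x|<R,\ |w|<1\}$.

Let $\lambda=\mathcal N(0,Q)$. By Lemma A.1(c) and Fubini's theorem, the law of $\mathcal S_0(p,w)$ is at least $c\lambda$ on $\mathcal O$. By (C.1), $\lambda(\mathcal TE)\le C\lambda(E)$ for $E\subset\mathcal O$. So the part of the velocity law carried by $\mathcal S_0^{-1}\mathcal O$ is pushed by $\mathcal S$ to a measure that is at least $c\lambda$ on $\mathcal O'$.

For these velocities, $u_I$ stays in the chart and every term of (2.4) is bounded. The proposals are therefore accepted with probability at least $c$. ∎

Now define

$$\mathcal D(f)=\|f\|_{L^2(\mu)}^2-\|Pf\|_{L^2(\mu)}^2=\iint\{f(u')-Pf(u)\}^2\,\mu(du)\,P(u,du').$$

**Lemma C.2.** Let $\sigma\to0$ along a sequence, with $L\le T/\varepsilon$. Let $f=f_\sigma$ be uniformly bounded functions with $\mathcal D(f)=o((L\varepsilon)^2)$. Then $\operatorname{Var}_\mu f\to0$.

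*Proof.* Fix $R$, a chart, and the ball $\mathcal B$ of Lemma C.1. Let $z,w\sim\gamma$ be independent and put $(z(t),w(t))=\mathcal R_t(z,w)$. This pair has law $\gamma\otimes\gamma$ for every $t$.

Choose first $t_0\in(0,\pi/4)$ and then a concentric ball $\mathcal B'\subset\mathcal B$ with the following property. Whenever $t\in[t_0,2t_0]$ and $z(0),z(t)\in\mathcal B'$,

$$z(t')\in\mathcal B\quad\text{and}\quad|w(t')|<1\qquad\text{for all }0\le t'\le t. \tag{C.3}$$

This is possible because these endpoints force $|w|\le|z_*|\tan t_0+2\operatorname{rad}(\mathcal B')/\sin t_0$. Decrease $\tau_0$ so that $2\tau_0\le t_0$.

*Step 1: choosing a trajectory length.* Let $L'=\min(L,\lfloor\tau_0/\varepsilon\rfloor)$, so that $L'\ge cL$. The condition $|\sin I\phi|\ge\frac12\sin\phi$ holds for $I=1$. It also holds for one of any two consecutive integers, since $\sin\phi\le|\sin I\phi|+|\sin(I+1)\phi|$. Thus it holds for at least $L'/5$ integers in $[L'/3,L']$.

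As $P$ is the average of the $P_I$, one such $I$ satisfies
$$\iint\{f(u')-Pf(u)\}^2\mu(du)P_I(u,du')\le C\mathcal D(f).$$
For this $I$ we have $cL\varepsilon\le\tau=I\varepsilon\le\tau_0$.

*Step 2: joining short moves.* Let $x,x'$ be independent and uniform on $\{|x|<R\}$. Lemmas A.1(a) and C.1, and the symmetry $w\mapsto-w$, give
$$\mathbb E\big[\{f(x',z(\pm\tau))-Pf(x,z)\}^2;\ z\in\mathcal B,\ |w|<1\big]\le C\mathcal D(f).$$
The triangle inequality eliminates $Pf$:

$$\mathbb E\big[\{f(x',z(\tau))-f(x,z(-\tau))\}^2;\ z\in\mathcal B,\ |w|<1\big]\le C\mathcal D(f). \tag{C.4}$$

Choose an integer $n\le C/(L\varepsilon)$ with $t=2n\tau\in[t_0,2t_0]$. Telescope along $z(0),z(2\tau),\dots,z(t)$, with an independent copy of $x$ at each point. By (C.3) and rotation invariance, (C.4) applies to each increment. Therefore

$$\mathbb E\big[\{f(x',z(t))-f(x,z(0))\}^2;\ z(0),z(t)\in\mathcal B'\big]\le Cn^2\mathcal D(f)\to0. \tag{C.5}$$

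*Step 3: local constancy.* Let $\bar f$ be a median of $f$ on $\{|x|<R\}\times\mathcal B'$ under $dx\,\gamma(dz)$. For $a>0$, put
$$h_1(z)=1_{\mathcal B'}(z)\,\mathbb P_x\{f(x,z)\le\bar f\},\qquad h_2(z)=1_{\mathcal B'}(z)\,\mathbb P_x\{f(x,z)>\bar f+a\}.$$
Then $\gamma(h_1)\ge\gamma(\mathcal B')/2>0$, while (C.5) gives $\mathbb E[h_1(z(0))h_2(z(t))]\to0$. By (C.2), $\gamma(h_2)\to0$. The lower tail is treated in the same way.

By Lemma A.1(a), each $u_*\in M$ thus has a neighbourhood $U$ and constants $\bar f_U$, depending on σ, such that

$$\mu\big(U\cap\{|x|<R\}\cap\{|f-\bar f_U|>a\}\big)\to0\qquad\text{for all }a>0 .$$

*Step 4: global constancy.* Suppose that two such neighbourhoods $U,U'$ share a point of $M$. By Lemma A.1(a) and the full support of γ, the mass of $U\cap U'\cap\{|x|<R\}$ is bounded below. Hence $\bar f_U-\bar f_{U'}\to0$. Since $M$ is connected, any two neighbourhoods are joined by a finite chain of such overlaps, so the same holds for every pair.

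Given $\alpha>0$, take $R$ and $\mathcal K$ from Lemma A.1(b), and cover $\mathcal K$ by finitely many of these neighbourhoods. We obtain $\limsup\operatorname{Var}_\mu f\le4\alpha\sup_\sigma\|f\|_\infty^2$. Let $\alpha\to0$. ∎

**Proof of (i).** By Lemma C.2 and contradiction, there are $c,\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and $L\le T/\varepsilon$,
$$|f|\le b,\quad\operatorname{Var}_\mu f\ge\delta^2\quad\Longrightarrow\quad\mathcal D(f)\ge c\,(L\varepsilon)^2 .$$
Let $\nu=f\mu$ with $0\le f\le b$. By reversibility, $\nu P^n$ has density $P^nf$, which also lies in $[0,b]$. Its variance decreases by $\mathcal D(P^nf)$ at the next step. It therefore falls below $\delta^2$ within $1+b^2/\{c(L\varepsilon)^2\}$ steps, and the total variation distance is then at most δ. ∎

**Proof of (ii).** By Lemma A.1, with probability arbitrarily close to one, $u_0$ is near a compact subset of $M$ and $v_0,x_0,p_0$ are bounded. These bounds do not depend on $\kappa,\ell\le1$. The matrix $A$ preserves $\omega^2|\xi|^2+|p|^2$, and $\omega^2=1-\ell^2/4$. On this event, for small $T$, Lemma B.1 and (2.4) therefore give
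$$|\Delta H|\le C(\kappa+\ell^2)+C_{\kappa,\ell}\,T+o(1),$$
with $C$ independent of κ and ℓ. Choose κ and ℓ small, and then $T$ small. ∎

## Appendix D. Proof of Theorem 3.6

**Lemma D.1.** For every tuning, $t_{\rm mix}\ge1/\{4(L\varepsilon)^2\}$, and the cost is at least $1/(4\varepsilon)$.

*Proof.* Let $(\lambda_j^2,\varphi_j)$ be the eigenpairs of $\mathcal C$. Put $\chi_j(u)=\langle u,\varphi_j\rangle/\lambda_j$ and $f_j=\sin\chi_j$.

The density of $S$ with respect to $\mu_0\otimes\mu_0$ can be approximated in $L^1$ by functions of finitely many coordinates. So, under $S$, the pair $(\chi_j(u_0),\chi_j(v_0))$ converges in law to a standard normal pair as $j\to\infty$. Also $\chi_j(g(u))\to0$ for every $u$, because $g(u)\in\mathrm{Im}\,\mathcal C$.

It follows that $\mu(f_j)\to0$ and $\operatorname{Var}_\mu f_j\to(1-e^{-2})/2>0.43$. By (2.1),

$$\limsup_j\,\langle f_j,(\mathrm{Id}-P)f_j\rangle_\mu\le\max_{I\le L}(1-\cos I\varepsilon)\le(L\varepsilon)^2/2 .$$

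For large $j$, the probability measure $\nu_j\propto(1+f_j)\mu$ is at most $3\mu$. Reversibility gives $\mathrm{Id}-P^n\preceq n(\mathrm{Id}-P)$, so

$$2\liminf_j\|\nu_jP^n-\mu\|_{\rm TV}\ge\liminf_j\operatorname{Cov}_\mu(f_j,P^nf_j)\ge0.43-n(L\varepsilon)^2/2 .$$

Since $\delta\le1/10$, the first claim follows. As $t_{\rm mix}$ is a positive integer or infinite, $t_{\rm mix}\ge t_{\rm mix}^{1/2}\ge1/(2L\varepsilon)$, which gives the second. ∎

It remains to prove the stated bounds on ε and $L\varepsilon$. Lemma 3.5 and the hypothesis on $\bar a$ give

$$\liminf a_j>0\qquad\text{whenever }(j-1)/L\to0. \tag{D.1}$$

Since $a_j$ is the mass of $S\wedge S^{(j)}$, every measurable $E\subset X\times X$ satisfies

$$a_j\le S(E^c)+S\{(u_j,v_j)\in E\}. \tag{D.2}$$

We also use two elementary facts.

- If $\langle e,K(u_0)^{-1}e\rangle=1$, then $v_0\sim\mathcal N(0,K(u_0))$ can be written as $\chi e+v'$, with χ standard normal and independent of $v'$.
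- If $|h^{(n)}|\ge c$ on an interval, with $n\in\{1,2\}$, then the subset where $|h|\le a$ has length at most $Ca^{1/n}$.

**Proof of (i).** Choose $\alpha<\frac13\liminf a_1$, and take $\mathcal K,R$ from Lemma A.1(b). A symmetric form of rank greater than $2D_0$ is definite on some subspace of dimension $D_0+1$. By density, this subspace can be taken inside $\mathrm{Im}\,\mathcal C$. We may therefore cover $\mathcal K$ by finitely many open balls $U_i$, each with an index $k_i$ and such a subspace $E_i$, so that

$$|D^2G_{k_i}(u)(e,e)|\ge c\,|\mathcal C^{-1/2}e|^2\qquad(u\in U_i,\ e\in E_i). \tag{D.3}$$

Fix $u_0$ and $i$. Since $\operatorname{rank}B(u_0)\le D_0$, there is $e\in E_i\cap\ker B(u_0)$ with $|\mathcal C^{-1/2}e|=1$. Conditionally on $v'$, the proposal $u_1$ is a fixed point plus $(\chi\sin\varepsilon)e$. This line meets $U_i$ in an interval, on which (D.3) applies. Hence

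$$\mathbb P\big(u_1\in U_i,\ |r(u_1)|<R\sigma\ \big|\ u_0\big)\le C\sqrt\sigma/\varepsilon .$$

Apply (D.2) with $E=\{u\in\bigcup_iU_i,\ |x|<R\}$. This gives $a_1\le\alpha+C\sqrt\sigma/\varepsilon$, so $\varepsilon=O(\sqrt\sigma)$. ∎

**Proof of (ii).** This time choose the balls $U_i$ together with vectors $e_i\in\mathrm{Im}\,\mathcal C$ such that $|DG_1(u)e_i|\ge c$ on $U_i$. Outside an event of probability α, the point $u_0$ lies in a fixed bounded set. There
$$\langle e_i,K_\theta(u_0)^{-1}e_i\rangle\le C(1+\theta/\sigma^2).$$
The conditional standard deviation of $u_1$ along $e_i$ is thus at least $c\,\varepsilon\,(1+\theta/\sigma^2)^{-1/2}$. Each line in that direction meets $U_i\cap\{|r|<R\sigma\}$ in a set of length at most $C\sigma$. So (D.2) gives
$$a_1\le2\alpha+C(\sigma^2+\theta)^{1/2}/\varepsilon,$$
and the bound on ε follows. ∎

**Proof of (iii).** Here $s=o(\sqrt\sigma)$. Suppose that $L\varepsilon/s\to\infty$ along a subsequence. Set

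$$j=\big\lceil\varepsilon^{-1}\min\{\sqrt{sL\varepsilon},\sqrt\sigma\}\big\rceil,\qquad t=j\varepsilon .$$

Then $(j-1)/L\to0$ and $t/s\to\infty$. By part (i), $t=O(\sqrt\sigma)$. We show that $a_j\to0$, which contradicts (D.1).

By Lemma A.1, we may discard an event of arbitrarily small probability and assume that $u_0,v_0,x_0,p_0$ are bounded, and that $\Gamma^{-1}$ is bounded on a ball of fixed radius around $u_0$.

Suppose that $k\le j$, and that for all $i<k$ the point $u_i$ lies in this ball and $|r(u_i)|\le\theta$. Then (2.3) gives $g(u_i)=O(1)$, and (2.1) gives

$$u_k=u_0+k\varepsilon v_0+O(t^2),\qquad r(u_k)=\sigma x_0+k\varepsilon s\,p_0+O(t^2)=O(\sigma)=o(\theta).$$

By induction, these estimates hold for all $k\le j$. Formula (2.3) now yields $J(u_0)g(u_k)=J(u_0)u_0+o(1)$, uniformly in $k$. The weights $\eta_k$ sum to $t(1+o(1))$, so (2.1) gives
$$J(u_0)v_j=sp_0+o(t),\qquad v_j=v_0+O(t).$$
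Expanding $J(u_j)$ about $u_0$, we obtain

$$p_j=\frac{J(u_j)v_j}{s}=p_0+\frac ts\,\{q(u_0,v_0)+o(1)\}.$$

We may also assume that $u_0$ lies in one of finitely many balls satisfying (D.3). With $e$ chosen as in part (i), $q_{k_i}(u_0,\chi e+v')$ is a quadratic in χ whose leading coefficient is bounded away from zero. Hence
$$\mathbb P\big(|q(u_0,v_0)|\le a\mid u_0\big)\le C\sqrt a .$$
Since $t/s\to\infty$, it follows that $|p_j|\to\infty$ in probability.

Finally, apply (D.2) with $E=\{|p|\le R\}$. By Lemma A.1(c), $\limsup a_j\le m/R^2$ for every $R$, so $a_j\to0$. This contradiction proves that $L\varepsilon=O(s)=O(\sigma/\sqrt\theta)$.

In all three parts, Lemma D.1 now gives the stated bounds on the cost and on $t_{\rm mix}$. ∎
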